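# Optimal Noise for Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the value of the adversarial game depends on the noise prior when the generator has limited capacity. The data have a positive $\beta$-Hölder density in dimension $d$, the noise has dimension $k>d$, and the generator has $C^s$ norm at most $M$, where $s>\max\{\beta+1,k/d\}$. The worst-case excess over the ideal value $-\log4$ is $M^{-2\beta/\gamma+o(1)}$, where $\gamma=sd/k-1-\beta\tau$ and the number $\tau$ depends on the prior. If $\gamma<0$, the excess vanishes at finite $M$. For uniform and Gaussian noise we prove that $\tau=(sd-k)/(k(s-1))<1$. These priors are not optimal. One explicit bounded prior, independent of the data, of $\beta$ and of $s$, has $\tau=1$, and no light-tailed prior does better. Among priors with tails of order $R^{-\nu}$ the optimum is $\tau=\max\{1,s/\nu\}$, and Student's $t$ attains it when $\nu\le s$.

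## 1 Introduction

An adversarial net has three ingredients: a generator $G$, a discriminator $D$ and a noise prior $p_z$. Goodfellow et al. [9] showed that against the best discriminator the generator pays
$$C(G)=-\log4+2\,JSD(p_{\rm data}\,\|\,p_g),$$
where $p_g$ is the law of $G(z)$. The prior plays no part in their analysis, because $G$ is given unlimited capacity. They point out, however, that an actual generator reaches only some distributions. They also allow noise at every layer, so that its total dimension can exceed that of the data, and they name the choice of noise distribution as a possible way to speed up training.

These remarks suggest a question about the game itself. *If the generator has limited capacity, which prior, fixed before the data are seen, gives the best value?*

In this article we measure capacity by a bound on the derivatives of $G$, and we answer the question at the level of exponents. Three features of the prior matter: its dimension, its roughness and its tails. They matter even though our data are bounded and have no separated modes. In particular, when there is surplus noise, the two standard priors lose a power of the budget because they are smooth.

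## 2 Related work

Generators in a Hölder ball are a standard model in the statistical theory of adversarial nets [20, 21]. They are commonly obtained from the regularity of transport maps [5, 8]. Smoothing such a map gives an error of about $M^{-2\beta/(s-\beta-1)}$, whatever the value of $k\ge d$. All the rates below are faster, and they come with matching lower bounds.

When $k<d$, a smooth generator has a singular law [2]. Approximation in Wasserstein distance remains possible by space filling [3, 18, 23]. Bailey and Telgarsky [3] also observed, through the central limit theorem, that surplus noise can help to approximate a Gaussian. The bounds of Wang et al. [23] do not improve with $k$ once $k>d$.

Luise et al. [14] and Hu et al. [10] simplify the generator by adapting the prior to the data. Our priors are fixed in advance. Known obstructions for Gaussian noise come from separated modes [19, 22] or heavy-tailed data [11], both of which we exclude. We know of no earlier work that finds the optimal fixed prior, or the sharp rate in $M$ for the standard ones.

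The proofs borrow several classical ideas. Replacing a smooth map by Taylor polynomials on small cubes follows Yomdin [25]. Proposition 2 is a uniform version of Bernstein's dimension count for holonomic modules [4]. The nested cubes of Section 4.2 go back to Whitney [24] and Kaufman [12], and their volume-preserving rearrangement to Anosov and Katok [1]. The correction of errors at successively finer scales in Section 4.3 is in the style of Nash [17].

## 3 Adversarial nets on a budget

For $t=j+\alpha$ with $j$ an integer and $0<\alpha\le1$, let $\|\cdot\|_{C^t}$ be the maximum of the sup norms of the derivatives of order at most $j$ and the $\alpha$-Hölder seminorms of those of order $j$. Fix
$$k>d\ge1,\qquad \beta>0,\qquad B>1,\qquad s>\max\{\beta+1,\;k/d\}.$$
Let $\mathcal P$ be the set of probability densities $p$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $p\ge1/B$ and $\|p\|_{C^\beta}\le B$. A generator is a map $G:\mathbb R^k\to\mathbb R^d$, whose output is read modulo 1. The worst-case value of the game with budget $M$ is $-\log4+2\mathcal E(M)$, where
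$$\mathcal E(M)=\sup_{p\in\mathcal P}\ \inf_{\|G\|_{C^s}\le M}JSD(p\,\|\,p_g).$$

Put
$$\gamma(\tau)=\frac{sd}{k}-1-\beta\tau,\qquad \tau_0=\frac{sd-k}{k(s-1)}.$$
Our assumptions give $0<\tau_0<1$ and $\gamma(\tau_0)=(s-1-\beta)\tau_0>0$. We say that a prior has **efficiency $\tau$** if the following holds as $M\to\infty$:

- If $\gamma(\tau)>0$, then $\mathcal E(M)=M^{-2\beta/\gamma(\tau)+o(1)}$.
- If $\gamma(\tau)=0$, then $\mathcal E(M)$ decays faster than every power of $M$.
- If $\gamma(\tau)<0$, then $\mathcal E(M)=0$ for all large $M$.

We study the uniform prior on $[0,1]^k$, the standard Gaussian prior, the Student prior with density proportional to $(\nu+|z|^2)^{-(\nu+k)/2}$, and a new prior that we call *dust*.

An informal count motivates the last one. To reach error $\lambda^{-2\beta}$, the generator must adjust $\lambda^d$ details of width $1/\lambda$, moving samples by about $\lambda^{-\beta-1}$ in each. A bounded noise space has room for $\lambda^d$ independent adjustments of width $\lambda^{-d/k}$, and each costs $\lambda^{\gamma(1)}$ in $C^s$ norm. With smooth noise, such an adjustment acts on a region much wider than the detail it should fix. The remedy is to concentrate the noise in each region into a grain of width $1/\lambda$.

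Here is the definition. Let $\pi:\mathbb R^k\to\mathbb R^d$ keep the first $d$ coordinates. Fix a smooth probability density $\phi^1$, supported in $[-1,1]$, whose integer translates sum to 1. Let $\phi$ be its $d$-fold product and put $\phi_\lambda(x)=\lambda^d\phi(\lambda x)$.

At level $n$, put $\sigma_n=1/(n2^n)$ and $J_n=\lceil\sigma_n^{d/k-1}\rceil$. Choose $J_n^d$ points of a grid in $[\frac1{2n+1},\frac1{2n}]^{k-d}$ with spacing of order $n^{-2}\sigma_n^{d/k}$, and label them by $(\mathbb Z/J_n)^d$. For $j\in\{0,\dots,n2^n-1\}^d$ define
$$z_{n,j}=(\sigma_nj,\ y_{n,j}),$$
where $y_{n,j}$ is the point labelled $j \bmod J_n$.

Centres with the same label are at least $\sigma_n^{d/k}$ apart. Hence, for a small $c=c(k,d)$, the balls of radius $r_n=cn^{-2}\sigma_n^{d/k}$ around the centres of all levels are pairwise disjoint. Since $k>d$, there is $n_*$ such that $\sqrt k\,2^{-n}\le r_n/2$ for $n\ge n_*$.

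> **Algorithm 1.** Sampling from the dust prior.
>
> - Draw a level $n\ge n_*$ with probability $m_n=n_*/(n(n+1))$.
> - Draw $j$ uniformly from $\{0,\dots,n2^n-1\}^d$.
> - Draw $\xi\in\mathbb R^k$ with independent coordinates of density $\phi^1$.
> - Return $z_{n,j}+2^{-n}\xi$.

We call the component with given $(n,j)$ a *grain*. The dust prior has a density and bounded support, and it depends only on $k$ and $d$. Because the translates of $\phi$ sum to 1, the map $\pi$ sends each level to the uniform distribution on $\mathbb T^d$.

## 4 Theoretical Results

Section 4.1 proves the lower bounds. Section 4.2 matches them for the uniform, Gaussian and Student priors, and Section 4.3 does so for dust.

We write $G_\#\mu$ for the image of a measure and $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on densities. The symbol $\lesssim$ hides constants that depend only on fixed parameters. The Pinsker and $\chi^2$ bounds on the Kullback–Leibler divergence give
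$$\tfrac18\|p-q\|^2\le JSD(p\,\|\,q)\le\tfrac12\int\frac{(p-q)^2}{p+q}.\tag{1}$$

### 4.1 Limits on the efficiency of a prior

The *entropy at radius $\zeta$* of a set of measures is the logarithm of the least number of balls of radius $\zeta$ that cover it. We first reduce the problem to an entropy bound.

**Proposition 1.** *There is $c>0$ such that the following holds for all large $\lambda\in4\mathbb N$. If $\{p_g*\phi_\lambda:\|G\|_{C^s}\le M\}$ has entropy at most $c\lambda^d$ at radius $c\lambda^{-\beta}$, then $\mathcal E(M)\ge c^2\lambda^{-2\beta}/8$.*

*Proof.* Take a smooth $\psi\ne0$ with integral zero, supported in $[1/4,3/4]^d$. For a small $c_1$ and any signs $\omega_j$, the density
$$p_\omega(x)=1+c_1\lambda^{-\beta}\sum_{j\in\{0,\dots,\lambda/4-1\}^d}\omega_j\,\psi(\lambda x/4-j)$$
belongs to $\mathcal P$. Convolution with $\phi_\lambda$ replaces $\psi$ by $\psi*\phi_4$, which is nonzero and supported in $[0,1]^d$. By the Varshamov–Gilbert bound, for small $c$ there are more than $e^{c\lambda^d}$ sign vectors whose smoothed densities are pairwise more than $4c\lambda^{-\beta}$ apart.

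Suppose that each of these $p_\omega$ were within $c\lambda^{-\beta}$ of some $p_g$. Two of the corresponding $p_g*\phi_\lambda$ would lie in the same covering ball, which contradicts the separation. Now apply (1). ∎

For smooth priors, counting generators overestimates this entropy, because many generators have nearly the same law. The next proposition measures the redundancy. Its exponent is the dimension of the target, and its constant does not depend on the coefficients of the map.

**Proposition 2.** *Let $P:\mathbb R^n\to\mathbb R^d$ be a polynomial map of degree at most $r$, and let $K=K_1\times\dots\times K_n$ be a compact box. The signed measures $P_\#(q1_K\,du)$, where $q$ ranges over the polynomials of degree at most $N$, form a space of dimension at most $(rn+3)^n(nN+1)^d$.*

*Proof.* Suppose that $q_1,\dots,q_m$ give linearly independent measures. For $\alpha\in\{0,\dots,N\}^n$ define
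$$T_{l,\alpha}(\xi)=\partial_u^\alpha\big(q_l(u)\,1_K(u)\,e^{\mathrm i\xi\cdot P(u)}\big).$$
This is a function of $\xi\in\mathbb R^d$ whose values are compactly supported distributions in $u$.

These $m(N+1)^n$ functions are linearly independent. Indeed, given a nontrivial relation $\sum c_{l,\alpha}T_{l,\alpha}=0$, choose $\alpha_0$ of least total order among the indices that occur, and pair the relation with $u^{\alpha_0}$. Every other $\alpha$ that occurs has $\partial^\alpha u^{\alpha_0}=0$. Therefore
$$\sum_l c_{l,\alpha_0}\int_Kq_l\,e^{\mathrm i\xi\cdot P}du=0\quad\text{for all }\xi.$$
This contradicts the independence of the measures, by uniqueness of Fourier transforms.

On the other hand, the Leibniz rule writes $e^{-\mathrm i\xi\cdot P}T_{l,\alpha}$ as a linear combination of terms
$$\xi^\kappa\prod_{i=1}^n u_i^{a_i}\,\partial^{b_i}1_{K_i}(u_i),\qquad |\kappa|\le nN,\quad a_i\le(rn+1)N,\quad b_i\le N.$$
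The $i$th factor is either a monomial times $1_{K_i}$, or a combination of derivatives of order less than $N$ of the point masses at the two ends of $K_i$. It thus lies in a space of dimension at most $(rn+3)N+1$. Hence
$$m(N+1)^n\le(nN+1)^d\big((rn+3)N+1\big)^n,$$
which gives the claim. ∎

**Proposition 3.** *Let $\mu$ be a finite measure on $[0,1]^k$, let $A,\lambda\ge1$, and let $\lambda^{1-s}\le\zeta\le1$. For every $\varepsilon>0$, the set $\{(G_\#\mu)*\phi_\lambda:\|G\|_{C^s([0,1]^k)}\le A\}$ has entropy*
$$\lesssim(A\lambda)^\varepsilon\,\big(A\lambda\,\zeta^{-t}\big)^{k/s}$$
*at radius $O(\zeta)$, in each of the following cases.*

*(a) $t=1$. The constants depend on $\mu$ only through a bound on its mass.*

*(b) $t=\tau_0$, and $\mu$ has a density $w$ that is smooth on the closed cube. The constants depend on $\mu$ only through bounds on finitely many $C^j$ norms of $w$.*

*Proof.* We use the estimate
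$$\|\phi_\lambda(\cdot-x)-\phi_\lambda(\cdot-x')\|\lesssim\lambda|x-x'|.\tag{2}$$
For (a), it then suffices to cover the generators in sup norm at radius $\zeta/\lambda$. By the Kolmogorov–Tikhomirov theorem [13], this costs entropy $\lesssim(A\lambda/\zeta)^{k/s}$.

For (b), put
$$\Lambda=\zeta^{-1/(s-1)}\in[1,\lambda],\qquad\delta=\Lambda/\lambda,\qquad L^{-1}=\lceil(A/\delta)^{1/s}\rceil.$$
Cut $[0,1]^k$ into cubes of side $L$. On the cube with corner $z_0$ write
$$G(z_0+Lu)=P(u)+\delta F(u),\qquad u\in[0,1]^k.$$
Here $P$ is the Taylor polynomial of degree $\lceil s\rceil-1$, with its coefficients rounded to multiples of $\delta$. There are at most $(2A\lambda)^{O(1)}$ possibilities for $P$. Since $AL^s\le\delta$, we have $\|F\|_{C^s}\lesssim1$.

Extend $F$ to $\mathbb R^k$ and mollify it at scale $1/\Lambda$, using a kernel with enough vanishing moments. The result $F_1$ is uniformly bounded and satisfies
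$$\|F-F_1\|_\infty\lesssim\Lambda^{-s},\qquad\|D^jF_1\|_\infty\lesssim\Lambda^{j-1}\quad(j\ge1).$$
Consider the contribution of our cube to $(G_\#\mu)*\phi_\lambda$, divided by $L^k$. By (2), replacing $F$ with $F_1$ changes it by $O(\lambda\delta\Lambda^{-s})=O(\zeta)$. After this replacement it is exactly $\tilde P_\#(H1_K\,du\,de)$, where
$$\tilde P(u,e)=P(u)+\delta e,\qquad H(u,e)=w(z_0+Lu)\,\phi_\Lambda(e-F_1(u)),$$
and $K$ is the product of $[0,1]^k$ and a fixed large cube in $\mathbb R^d$. The non-polynomial part of the generator now appears only in the weight $H$.

The derivatives of order $j\ge1$ of $\Lambda(e-F_1(u))$ are $O(\Lambda^j)$, so $\|H\|_{C^j}\lesssim\Lambda^{d+j}$. Let $N=\lceil\Lambda\lambda^{\varepsilon/(2d)}\rceil$. By Jackson's theorem, $H$ is uniformly within $O(\Lambda^{d+j}N^{-j})$ of a polynomial of degree at most $N$ on $K$. For a large fixed $j$, this error is $O(\lambda^{1-s})=O(\zeta)$.

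By Proposition 2, the normalized contribution is therefore within $O(\zeta)$ of a linear space of dimension $O(N^d)$ that depends only on $P$. It has norm $O(1)$. The set of possible normalized contributions thus has entropy
$$\lesssim N^d\log(2/\zeta)+\log(2A\lambda)\lesssim(A\lambda)^\varepsilon\Lambda^d$$
at radius $O(\zeta)$. We average over the $L^{-k}\lesssim(A\lambda/\Lambda)^{k/s}$ cubes and add the entropies. The claim follows from $\Lambda^{d-k/s}=(\zeta^{-\tau_0})^{k/s}$. ∎

**Theorem 1.** *In each of the following cases, $\mathcal E(M)\ge M^{-2\beta/\gamma(\tau)-o(1)}$ whenever $\gamma(\tau)>0$.*

*(a) The prior is any distribution with $\Pr(|z|>R)=O(R^{-\nu})$, and $\tau=\max\{1,s/\nu\}$.*

*(b) The prior is Student, and $\tau=\max\{\tau_0,s/\nu\}$.*

*(c) The prior is uniform or Gaussian, and $\tau=\tau_0$.*

*Proof.* Take $t=1$ in (a) and $t=\tau_0$ in (b). Fix $0<\gamma'<\gamma(\tau)$, and let $\lambda$ be the least multiple of 4 above $M^{1/\gamma'}$. Put $\eta=\lambda^{-\beta-\varepsilon}$, where $0<\varepsilon<s-1-\beta$.

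A smooth dyadic partition of unity splits the prior into pieces indexed by $R=1,2,4,\dots$. The piece $R$ is supported in $|z|\le2R$, and also in $|z|\ge R/2$ if $R>1$. Rescale $[-2R,2R]^k$ to the unit cube. The generator then has norm $\lesssim MR^s$, and the piece becomes $R^{-\nu}$ times a measure of bounded mass. In (b) these measures have densities bounded in every $C^j$, uniformly in $R$, because
$$|D^jp_z(z)|\lesssim(1+|z|)^{-k-\nu-j}.\tag{3}$$

The pieces with $R>\eta^{-1/\nu}$ have total mass $O(\eta)$. To each of the other $O(\log\lambda)$ pieces apply Proposition 3 with $\zeta=\eta R^\nu$. The quantity $R^s(\eta R^\nu)^{-t}$ is monotone in $R$. Its values at the endpoints $R=1$ and $R=\eta^{-1/\nu}$ show that it is at most $\eta^{-\tau}$.

Reduction modulo 1 does not increase distances. So at radius $O(\eta\log\lambda)=o(\lambda^{-\beta})$, the measures $p_g*\phi_\lambda$ have entropy
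$$\lesssim\lambda^{O(\varepsilon)}\big(M\lambda^{1+\beta\tau}\big)^{k/s}\le\lambda^{d-(\gamma(\tau)-\gamma')k/s+O(\varepsilon)}.$$
For small $\varepsilon$ this is $o(\lambda^d)$, and Proposition 1 gives $\mathcal E(M)\gtrsim M^{-2\beta/\gamma'}$. Let $\gamma'\uparrow\gamma(\tau)$.

For (c), the Gaussian density satisfies (3) for every $\nu$, so we take $\nu\ge s/\tau_0$. The uniform prior is a single piece with $w=1$ and $\zeta=\eta$. ∎

### 4.2 Efficiency of the uniform, Gaussian and Student priors

We begin with reductions that serve for all the upper bounds. Since the exponents are continuous in $s$, we may increase $s$ slightly and assume that it is not an integer. Fix a non-integer $b\in(0,\beta)$, which will eventually tend to $\beta$.

We use the regularity of optimal transport on the torus [5, 6], in the quantitative form stated in [15]. For non-integer $t>0$, the optimal map from the uniform density to a density $q\ge1/B$ in $C^t$ is a diffeomorphism, and its $C^{t+1}$ norm is bounded in terms of $d$, $t$, $B$ and $\|q\|_{C^t}$.

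Given $p\in\mathcal P$, let $q$ be a mollification of $p$ and let $T$ be this map. Then
$$p=T_\#(1+f),\qquad f=(p/q-1)\circ T.$$
The $C^{b+1}$ norm of $T$ is bounded independently of the mollification scale, so $\|f\|_{C^b}\lesssim\|p-q\|_{C^b}$. For any $a>0$ we can therefore fix one scale at which $\|f\|_{C^b}\le a$ for all $p\in\mathcal P$. At that scale, every derivative of $T$ is bounded uniformly in $p$.

The diffeomorphism $T$ preserves $JSD$. For uniformly bounded $G$, the chain rule and interpolation give $\|T\circ G\|_{C^s}\lesssim1+\|G\|_{C^s}$, where $T$ is lifted to $\mathbb R^d$. **It thus suffices to approximate densities $1+f$ with $\|f\|_{C^b}\le a$, for an $a>0$ of our choice, by uniformly bounded generators.** For a prior with bounded support, we tacitly cut the generator off outside a neighbourhood of that support.

Let $S_\lambda$ multiply the Fourier coefficient at $m\in\mathbb Z^d$ by a fixed smooth radial function of $m/\lambda$, equal to 1 near the origin and to 0 for $|m|\ge\lambda$. These operators are uniformly bounded on each $C^t$. We use the standard estimates
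$$\|v-S_\lambda v\|_\infty\lesssim\lambda^{-t}\|v\|_{C^t},\qquad\|v\|_{C^{t'}}\lesssim\lambda^{t'-t}\|v\|_{C^t}.\tag{4}$$
The second holds for $t'>t\ge0$ when $v$ has frequencies at most $\lambda$, with $C^0$ denoting the sup norm. By Schauder's estimate, $v=\nabla\Delta^{-1}f$ satisfies $\operatorname{div}v=f$ and $\|v\|_{C^{b+1}}\lesssim\|f\|_{C^b}$. Finally, the $C^s$ norm of a sum of functions whose supports have disjoint interiors is at most twice the largest of their norms.

The next proposition collects two known constructions [1, 8, 16]. We include short proofs of the versions that we need.

**Proposition 4.** *Let $\Omega\subset\mathbb R^k$ be an open box.*

*(a) Let $(K_i)$ and $(K_i')$ be two finite families of disjoint closed axis-parallel boxes in $\Omega$, with $|K_i|=|K_i'|$. There is a smooth volume-preserving diffeomorphism, equal to the identity outside a compact subset of $\Omega$, that maps each $K_i$ onto $K'_i$ by the affine map with positive diagonal linear part.*

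*(b) Let $F$ be supported in $\overline\Omega$, with integral zero and sufficiently small $C^{s-1}(\mathbb R^k)$ norm. There is a diffeomorphism $\Psi$, equal to the identity outside $\Omega$, with $\Psi_\#dz=(1+F)\,dz$ and $\|\Psi-\mathrm{id}\|_{C^s}\lesssim1$.*

*Proof.* (a) Shrink slightly enlarged copies of the boxes, move them without collisions, and expand them into place. This is possible since $k\ge2$. Isotopy extension gives a compactly supported diffeomorphism $\Phi_0$ that equals the required affine maps near the $K_i$. The function $\det D\Phi_0-1$ has integral zero and compact support in the connected open set $\Omega\setminus\bigcup K_i$. Moser's theorem [16] gives a diffeomorphism $\Phi_1$, compactly supported in that set, such that $\Phi_0\circ\Phi_1$ preserves volume.

(b) Bogovskiĭ's operator $\mathcal B$ is a right inverse of the divergence on functions of integral zero supported in $\overline\Omega$. It preserves this support condition and is bounded from $C^{s-1}$ to $C^s$ [7]. Write $\det(I+Dw)=1+\operatorname{div}w+Q(Dw)$. The polynomial $Q$ has no terms of degree below two, and $\int Q(Dw)=0$ for compactly supported $w$. Since $C^{s-1}$ is an algebra, $w\mapsto\mathcal B(F-Q(Dw))$ is a contraction of a small ball of $C^s$ fields supported in $\overline\Omega$. Its fixed point satisfies $\det(I+Dw)=1+F$. Take $\Psi=(\mathrm{id}+w)^{-1}$. ∎

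**Proposition 5.** *Let $b\in(0,s-1)$ be a non-integer and let $\varepsilon>0$. There is $a>0$ with the following property. Suppose that $f$ has mean zero, frequencies at most $\lambda$ with $\lambda\ge1$, and $\|f\|_{C^b}\le a$. Then there is $g:\mathbb R^k\to\mathbb R^d$, supported in $[0,1]^k$, such that $3\pi+g$ sends the uniform prior exactly to $1+f$, and*
$$\|g\|_\infty\lesssim1,\qquad\|g\|_{C^s}\lesssim\lambda^{sd/k-1-b\tau_0+\varepsilon}.$$

*Proof.* We build nested cubes in noise space. The lower half of each cube holds its children. The upper half corrects one frequency band of $f$ on one cell of the torus.

**Step 1: one subdivision.** Choose $4^d$ disjoint closed cubes $Y_c\subset(0,1/2)^{k-d}$, indexed by $c\in(\mathbb Z/4)^d$, with a common small volume $\theta=\theta(k,d)<1$. Let $N\ge2$ be an integer with $\theta N^b\ge1$. Constants may depend on $N$. For $i\in\{0,\dots,N-1\}^d$ put
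$$a_i(x)=\frac{\mathbf 1}3+\frac{i-\mathbf 1+3x}{3N},\qquad K_i'=a_i([0,1]^d)\times Y_{i\bmod4},$$
where $\mathbf 1=(1,\dots,1)$. These boxes are disjoint and lie in $\Omega_-=(0,1)^{k-1}\times(0,1/2)$. Each has volume $\ell^k$, where $\ell=(\theta N^{-d})^{1/k}$.

Since $\theta$ is small, $\Omega_-$ also contains $N^d$ disjoint closed cubes $K_i$ of side $\ell$. Let $h_i:[0,1]^k\to K_i$ be the positive homotheties. Proposition 4(a) gives a volume-preserving $\Phi$, equal to the identity outside $\Omega_-$, such that
$$\pi\circ\Phi\circ h_i=a_i\circ\pi\quad\text{on }[0,1]^k.\tag{5}$$

For $j\in\{0,\dots,N^n-1\}^d$, define affine maps of data space and noise space by
$$X_{n,j}(x)=N^{-n}(j-\mathbf 1+3x),\qquad Z_{0,0}=\mathrm{id},\qquad Z_{n+1,Nj+i}=Z_{n,j}\circ h_i.$$
Then $X_{n+1,Nj+i}=X_{n,j}\circ a_i$. For each $n$, the cubes $Z_{n,j}([0,1]^k)$ are disjoint and have side $\ell^n$.

**Step 2: splitting $f$.** Let $n_0\ge0$ be the least integer with
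$$(\theta N^{s-1})^{n_0}\ge\lambda^{s-1-b}.\tag{6}$$
With $v=\nabla\Delta^{-1}f$, put $v_n=(S_{N^{n+1}}-S_{N^n})v$ for $n<n_0$ and $v_{n_0}=v-S_{N^{n_0}}v$. These fields sum to $v$, since $S_1v=0$. By (4),
$$\|v_n\|_\infty\lesssim aN^{-n(b+1)},\qquad\|v_n\|_{C^s}\lesssim\begin{cases}aN^{n(s-1-b)},&n<n_0,\\ a\lambda^{s-1-b},&n=n_0.\end{cases}$$

Choose $\chi\in C_c^\infty((0,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(x-j/3)=1$, and put
$$f_{n,j}=\operatorname{div}\big((\chi\circ X_{n,j}^{-1})\,v_n\big),\qquad F_{n,j}=3^d\theta^{-n}f_{n,j}\circ X_{n,j}.$$
The periodizations of the $f_{n,j}$ sum to $f$. Each $F_{n,j}$ is supported in $(0,1)^d$ and has integral zero. By scaling and interpolation,
$$\|F_{n,j}\|_{C^{s-1}}\lesssim\theta^{-n}\big(N^n\|v_n\|_\infty+N^{-n(s-1)}\|v_n\|_{C^s}\big)\lesssim a.$$
The last inequality uses $\theta N^b\ge1$ and (6).

Fix a smooth probability density $\omega$ supported in $(1/2,1)^{k-d}$. For small $a$, apply Proposition 4(b) to $F_{n,j}(x)\omega(y)$ on the upper half $(0,1)^{k-1}\times(1/2,1)$. Let $\Theta_{n,j}$ equal the resulting map on the upper half, $\Phi$ on the lower half, and the identity elsewhere. Then $\|\Theta_{n,j}-\mathrm{id}\|_{C^s}\lesssim1$, and $\pi\circ\Theta_{n,j}$ sends the uniform prior to the density $1+F_{n,j}$ on $[0,1]^d$.

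**Step 3: the generator and its law.** Define
$$g_{n,j}=3N^{-n}\,\pi\circ(\Theta_{n,j}-\mathrm{id})\circ Z_{n,j}^{-1},\qquad g=\sum_{n=0}^{n_0}\sum_jg_{n,j}.$$
Start from $X_{0,0}\circ\pi$, which equals $3\pi$ modulo 1 and has uniform law, and add the levels in order.

We claim that just before level $n$ is added, the map equals $X_{n,j}\circ\pi\circ Z_{n,j}^{-1}$ on $Z_{n,j}([0,1]^k)$. This is true for $n=0$. Adding $g_{n,j}$ turns the map on this cube into $X_{n,j}\circ\pi\circ\Theta_{n,j}\circ Z_{n,j}^{-1}$, and (5) gives the claim for $n+1$.

The addition of $g_{n,j}$ therefore changes the law by $\ell^{kn}(X_{n,j})_\#(F_{n,j}\,dx)$. This measure has density $3^{-d}\theta^nF_{n,j}\circ X_{n,j}^{-1}=f_{n,j}$. The final law is thus $1+f$.

**Step 4: the norm.** Level $n$ has sup norm $\lesssim N^{-n}$ and $C^s$ norm $\lesssim\rho^n$, where
$$\rho=N^{-1}\ell^{-s}=\theta^{-s/k}N^{sd/k-1}>1.$$
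By the minimality of $n_0$,
$$\|g\|_{C^s}\lesssim\rho^{n_0}\lesssim\lambda^{(s-1-b)\log\rho/\log(\theta N^{s-1})}.$$
As $N\to\infty$, the exponent tends to $(s-1-b)\tau_0=sd/k-1-b\tau_0$. We choose $N$ large, and then $a$ small. ∎

**Theorem 2.** *The uniform and Gaussian priors have efficiency $\tau_0$. The Student prior has efficiency $\max\{\tau_0,s/\nu\}$.*

*Proof.* The lower bounds are in Theorem 1. For the uniform prior, apply Proposition 5 to $S_\lambda f$. By (1) and (4), the divergence from $1+f$ is $O(\lambda^{-2b})$. Letting $b\uparrow\beta$ and $\varepsilon\downarrow0$ gives the upper bound. It transfers to the Gaussian prior by composing with the normal distribution function in each coordinate, since that function has bounded derivatives.

For the Student prior, put $\varrho_i=(\nu+\sum_{l>i}z_l^2)^{1/2}$. Given $z_{i+1},\dots,z_k$, the ratio $z_i/\varrho_i$ has density proportional to $(1+x^2)^{-(\nu+k-i+1)/2}$. Let $\Gamma_i$ be its distribution function and let $u_i=\Gamma_i(z_i/\varrho_i)$. Then $u$ is uniform on the cube.

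For $j\ge1$ we have $|\Gamma_i^{(j)}(x)|\lesssim(1+|x|)^{-j-\nu}$ and $|D^j\varrho_i|\lesssim\varrho_i^{1-j}$. The chain rule gives $|D^ju_i|\lesssim\varrho_i^{-j}$. In particular $u$ has bounded derivatives, so the upper bound for $\tau_0$ transfers to this prior too.

It remains to prove the upper bound for $\tau=s/\nu$. We assign finer frequency bands to more distant parts of the tail. For $n\ge2$, consider the slab $2^{-n}\le u_k\le2^{1-n}$, which has probability $2^{-n}$. Conditionally on this slab,
$$u^{(n)}=(u_1,\dots,u_{k-1},\,2^nu_k-1)$$
is uniform on the cube, and $\pi(u^{(n)})=\pi(u)$. On the slab, $1+|z_k|$ is comparable to $R_n=2^{n/\nu}$. The estimates above thus give $|D^ju^{(n)}|\lesssim R_n^{-j}$ there, for every $j\ge1$.

Fix $0<\varepsilon<\min\{1,b\}$ and put
$$\lambda_n=2^{(n-1)/(b-\varepsilon)},\qquad f_n=2^n(S_{\lambda_n}-S_{\lambda_{n-1}})f.$$
By (4), $\|f_n\|_{C^\varepsilon}\lesssim a$. For small $a$, Proposition 5 with $\varepsilon$ in place of $b$ gives a map $g_n$ for $f_n$, with $\|g_n\|_{C^s}\lesssim\lambda_n^{sd/k-1+\varepsilon}$. The generator
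$$G=3\pi(u)+\sum_{n=2}^{n_1}g_n(u^{(n)})$$
has law $1+\sum_n2^{-n}f_n=1+S_{\lambda_{n_1}}f$.

The summands are uniformly bounded and supported in their own slabs. Rescaling $z$ by $R_n$ and interpolating, the $n$th summand has $C^s$ norm
$$\lesssim1+R_n^{-s}\|g_n\|_{C^s}\lesssim1+\lambda_n^{\gamma'},\qquad\gamma'=\frac{sd}k-1+\varepsilon-(b-\varepsilon)\frac s\nu.$$
As $b\uparrow\beta$ and $\varepsilon\downarrow0$, the exponent $\gamma'$ decreases to $\gamma(s/\nu)$.

If $\gamma(s/\nu)\ge0$, we obtain divergence $O(\lambda_{n_1}^{-2b})$ at budget $O(\lambda_{n_1}^{\gamma'})$. Consecutive $\lambda_n$ have a fixed ratio, so this proves the bound for all large $M$. If $\gamma(s/\nu)<0$, choose $\gamma'<0$ and take $n_1=\infty$. The sum is locally finite, its $C^s$ norm is bounded uniformly in $f$, and its law is exactly $1+f$. ∎

### 4.3 Optimality of Algorithm 1

For the dust prior we start from $G=\pi$ and only translate the images of grains. Fix an integer $r>b+1$. For smooth periodic vector fields write
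$$|v|_\lambda=\max_{0\le i\le r}\lambda^{-i}\|D^iv\|_\infty.$$

**Proposition 6.** *Let $n\ge n_*$, $\lambda=2^n$ and $N\ge1$. Suppose that $|v|_{\lambda/N}\le A\le m_n/\lambda$. The images of the grains of level $n$ can be translated by vectors of length $O(A/m_n)$ so that $p_g$ changes by $\operatorname{div}\tilde v$, where*
$$|v-\tilde v|_\lambda\lesssim A\Big(N^{-r}+\frac1n+\frac{A\lambda}{m_n}\Big).$$
*The constants depend only on $r$, $d$ and $\phi$.*

*Proof.* Let $\mathcal K$ be convolution with $\phi_\lambda$, and put $u=\sum_{i=0}^{r-1}(I-\mathcal K)^iv$. Then $|u|_{\lambda/N}\lesssim A$ and $v-\mathcal Ku=(I-\mathcal K)^rv$. Every field $w$ satisfies
$$\|(I-\mathcal K)w\|_\infty\lesssim\min\{\|w\|_\infty,\ \lambda^{-1}\|Dw\|_\infty\}.$$
To estimate a derivative of order $i$, use the second bound on $r-i$ factors and the first on the rest. This gives
$$|v-\mathcal Ku|_\lambda\lesssim\lambda^{-r}\|D^rv\|_\infty\le AN^{-r}.$$

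Write $u_j=u(\sigma_nj)$ and translate the image of grain $j$ by $-u_j/m_n$. Each grain has mass $m_n\sigma_n^d$. By the fundamental theorem of calculus, the density changes by $\operatorname{div}\tilde v$, where
$$\tilde v(x)=\sigma_n^d\sum_{j\in\mathbb Z^d}u_j\int_0^1\phi_\lambda\big(x-\sigma_nj+tu_j/m_n\big)\,dt.$$

The shifts are $O(1/\lambda)$, so $O(n^d)$ terms are nonzero at any $x$. Also $\sigma_n^d\lambda^d=n^{-d}$. Deleting the shifts therefore changes $\tilde v$ by $O(A^2\lambda/m_n)$ in the norm $|\cdot|_\lambda$.

What remains is a Riemann sum of mesh $\sigma_n$ for $\mathcal Ku$. For $i\le r$, the integrand $y\mapsto u(y)\lambda^{-i}D^i\phi_\lambda(x-y)$ has Lipschitz constant $O(A\lambda^{d+1})$ and is supported in a cube of side $2/\lambda$. The quadrature error is thus $O(A\lambda\sigma_n)=O(A/n)$. ∎

**Theorem 3.** *The dust prior has efficiency 1. Consequently, among all priors on $\mathbb R^k$ with $\Pr(|z|>R)=O(R^{-\nu})$, the optimal rate is the one given by $\tau=\max\{1,s/\nu\}$. It is attained by dust if $\nu\ge s$ and by the Student prior if $\nu\le s$.*

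*Proof.* Dust has bounded support, so Theorem 1(a) with $\nu\ge s$ gives the lower bound.

For the upper bound, let $v=\nabla\Delta^{-1}f$. Let $N$ be a large power of 2 and put $\lambda_i=N^i$. We construct generators $G_i$, for $i\ge i_0$, whose laws are
$$1+\operatorname{div}(S_{\lambda_i}v-e_i),\qquad\text{with }\ |e_i|_{\lambda_i}\le\lambda_i^{-b-1}.\tag{7}$$
Begin with $G_{i_0}=\pi$ and $e_{i_0}=S_{\lambda_{i_0}}v$. By (4), $|e_{i_0}|_{\lambda_{i_0}}\lesssim a$.

Given $G_i$, apply Proposition 6 to $e_i$ with $A=\lambda_i^{-b-1}$, at the unused level $n$ for which $2^n=\lambda_{i+1}$. The new law has the form (7), with
$$e_{i+1}=e_i-\tilde e_i+(S_{\lambda_{i+1}}-S_{\lambda_i})v.$$
Proposition 6 and (4) give
$$|e_{i+1}|_{\lambda_{i+1}}\le C_0\,\lambda_i^{-b-1}\Big(N^{-r}+\frac1n+\frac{N\lambda_i^{-b}}{m_n}+a\Big),$$
where $C_0\ge1$ does not depend on $N$, $i$ or $a$.

We make each term in the bracket at most $N^{-b-1}/(4C_0)$. First choose $N$, using $r>b+1$. Next choose $i_0$, using the fact that $1/m_n$ grows only quadratically in $n$. This also ensures the hypothesis $A\le m_n/\lambda_{i+1}$. Finally choose $a$, small enough that (7) also holds at $i_0$. The induction then closes. By (7) and (4), the density of the law of $G_i$ is uniformly within $O(\lambda_i^{-b})$ of $1+f$.

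It remains to realize the translations $t_{n,j}$ by a smooth map. Let $\chi$ be smooth, supported in the unit ball of $\mathbb R^k$, and equal to 1 on the ball of radius $1/2$. Put
$$G_{i+1}(z)=G_i(z)+\sum_jt_{n,j}\,\chi\big((z-z_{n,j})/r_n\big).$$
The balls of Section 3 are disjoint, so each term translates the image of its own grain and affects no other grain. Moreover,
$$\|G_{i+1}-G_i\|_{C^s}\lesssim\lambda_i^{-b-1}m_n^{-1}r_n^{-s}\lesssim n^{O(1)}\lambda_i^{sd/k-1-b},$$
and the sup norms of these increments are summable.

If $\gamma(1)\ge0$, stopping at stage $i$ gives divergence $O(\lambda_i^{-2b})$ at budget $\lambda_i^{sd/k-1-b+o(1)}$. Let $b\uparrow\beta$. If $\gamma(1)<0$, choose $b>sd/k-1$. Then $G_i$ converges in $C^s$, with a bound uniform in $f$, and the limit has law exactly $1+f$.

The last two assertions now follow from Theorem 1(a) and Theorem 2. ∎

## 5 An example

Take Lipschitz densities ($\beta=1$), twice as many noise coordinates as data coordinates, and $s=5$. Table 1 lists the resulting rates. For comparison, smoothing a transport map gives about $M^{-2/3}$.

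| Prior | $\tau$ | $\mathcal E(M)$ |
|---|---|---|
| Uniform, Gaussian, or Student with $\nu\ge40/3$ | $3/8$ | $M^{-16/9+o(1)}$ |
| Student, $\nu=10$ | $1/2$ | $M^{-2+o(1)}$ |
| Dust | $1$ | $M^{-4+o(1)}$ |
| Student, $\nu=3$ | $5/3$ | $0$ for large $M$ |

*Table 1: Sharp rates for $\beta=1$, $k=2d$ and $s=5$, computed from Theorems 2 and 3.*

## 6 Advantages and disadvantages

The main advantage of the optimal priors is that they need no knowledge of the data and are easy to sample. The gain can be qualitative. Suppose that
$$\max\{\beta+1,\ k/d\}<s<(\beta+1)k/d.$$
With dust, one finite budget then brings the game to the value $-\log4$ for every density in $\mathcal P$. With uniform or Gaussian noise, no budget does.

The results also have limits. They concern the value of the game, and do not show that gradient descent finds the generators constructed here. They measure capacity by derivatives, not by the size of a network. They assume periodic data with a positive density, and we have not tracked how the constants depend on the dimension. Finally, the support of dust is disconnected, so linear interpolation between two noise vectors passes through inputs that are never sampled.

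## 7 Conclusions and future work

Several questions remain open:

1. *Lower-order factors.* What do the terms $o(1)$ hide, and what is the rate when $\gamma(\tau)=0$?
2. *Bounded densities.* The density of dust is unbounded. Which efficiency between $\tau_0$ and 1 is optimal among bounded densities on the cube?
3. *Networks.* Do the same comparisons hold when the budget is a norm on the weights of a multilayer perceptron?
4. *Training.* The optimal generators produce fine detail from rare noise values. How should those values be sampled during learning?

Once the derivatives of the generator are bounded, the prior determines the exponent at which the game approaches its ideal value. With surplus noise, the uniform and Gaussian priors do not give the best exponent.
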